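# Rates of Lower Convergence of Minimal Sets in Star-Shaped Polynomial Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

Let $A\subset\mathbb R^d$ be a compact star-shaped set, given by polynomial inequalities of degree at most $k\ge2$ and ordered by $\mathbb R^d_+$. We study the infimum $N$ of the orders for which, after a perturbation of size $\delta$, the minimal points in the kernel of $A$ stay uniformly within $O(\delta^{1/N})$ of the new minimal set. For one inequality, $N\le k$. For two inequalities, even $k\ge4$, and $d\ge6$, we construct sets with $N\ge 2(k/2)^{\lfloor (d-3)^2/8\rfloor}$. We also prove that $N\le k^{O(d^2)}$ always, and that $N\le k^{O(d)}$ for convex sets satisfying a constraint qualification.

## 1. Introduction

The data of a vector optimization problem are seldom exact, so one wants its minimal points to survive small errors. Some results in this direction are qualitative, and others estimate a speed of convergence. Luc et al. [1] studied the convergence of efficient sets. Miglierina and Molho [2] and Lucchetti and Miglierina [3] proved set-convergence of minimal sets for convex problems. Bednarczuk proved lower semicontinuity at strictly minimal points [4] and derived Hölder estimates from growth conditions [5]. For polynomial data, growth conditions come from Łojasiewicz inequalities. Their exponents were bounded by Kollár [6] at isolated zeros, by Borwein et al. [7] for convex polynomial systems, and by Basu and Mohammad-Nezhad [8] for semialgebraic functions. For degree $k$ in $d$ variables, all these bounds have the form $k^{O(d)}$. For recent upper semicontinuity results in polynomial vector optimization, see [9].

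Hu [10] replaced convexity by star-shapedness and proved lower convergence at the minimal points that lie in the lower limit of the kernels. The convergence is pointwise in [10, Theorems 10 and 21] and uniform in [10, Theorem 24]. These theorems give no rate, so they do not show whether anything is lost by giving up convexity.

In this paper, we determine how far these theorems can be made quantitative for compact sets in $\mathbb R^d$ given by $m$ polynomial inequalities of degree at most $k$. Write a rate as $\delta^{1/N}$, where $\delta$ is the size of the perturbation. For the cone $\mathbb R^d_+$, even $k\ge4$, and $d\ge6$, we obtain the following bounds on the worst order $N$ at minimal points in the kernel.

| Sets | Convergence | Lower bound | Upper bound |
|---|---|---|---|
| Star-shaped, $m=1$ | Pointwise or uniform | $k$ | $k$ |
| Star-shaped, $m\ge2$ | Pointwise | $2(k/2)^{d-1}$ | $2^{d-2}k^{d-1}$ |
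| Star-shaped, $m\ge2$ | Uniform | $2(k/2)^{\lfloor(d-3)^2/8\rfloor}$ | $k^{O(d^2)}$ |
| Convex with a constraint qualification, $m\ge2$ | Uniform | $(k-2)(k/2)^{d-3}$ | $k^{O(d)}$ |

The third row is the main result. Its lower bound is attained by cutting an ellipsoid with one polynomial inequality, and the example satisfies the constraint qualification. Thus the uniform order can be superexponential in the number of criteria, which is impossible for the convex sets of the fourth row. The upper bound in the second row is a direct consequence of Kollár's theorem. We do not determine the best constants in the exponents of the last two rows.

## 2. Preliminaries and Notations

Throughout, $X$ is a nonzero normed space, $\mathscr B_\rho$ is its closed ball of radius $\rho$ about $0$, and $K\subset X$ is a pointed, closed, and convex cone. Except in Proposition 8 and Theorem 10, we take $X=\mathbb R^d$ with $d\ge2$, the Euclidean norm, and $K=\mathbb R^d_+$. We write $x\le x'$ if $x'-x\in K$, and $\mathbf e_i$ for the standard basis vectors. Put
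$$e(A,B)=\sup_{a\in A}\operatorname{dist}(a,B),\qquad H(A,B)=\max\{e(A,B),e(B,A)\},$$
with $e(\emptyset,B)=0$. The letters $c$ and $C$ denote positive constants. They may depend on the fixed data and change from line to line.

**Definition 1.** A point $a\in A$ is *minimal* if $A\cap(a-K)=\{a\}$. It is *strictly minimal* if the diameter of $A\cap(a-K+\mathscr B_\delta)$ tends to $0$ with $\delta$. The set of minimal points is $\operatorname{Min}A$. The set $A$ has the *generalized domination property* (GDP) if $A\subset\operatorname{cl}\operatorname{Min}A+K$. The *kernel* $\ker A$ consists of the points $a\in A$ with $[a,x]\subset A$ for all $x\in A$. We call $A$ *star-shaped* if $\ker A\ne\emptyset$.

**Definition 2.** Let $A\subset\mathbb R^d$ be compact and star-shaped. A *$\delta$-perturbation* of $A$ is a compact set $A'$ with $H(A,A')<\delta$ and $\ker A\subset\ker A'$, which is convex if $A$ is convex. For $S\subset\operatorname{Min}A$, let $\omega(S,\delta)$ be the supremum of $e(S,\operatorname{Min}A')$ over all $\delta$-perturbations. The *order* of $S$ is
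$$\inf\{N>0:\ \omega(S,\delta)=O(\delta^{1/N})\text{ as }\delta\to0\}.$$
The *pointwise order* $N(A,a)$ is the order of $\{a\}$. The *uniform order* $N(A)$ is the order of $\ker A\cap\operatorname{Min}A$.

**Remark 3.** A compact set has GDP, and all its minimal points are strictly minimal. Let $A_n$ be a $\delta_n$-perturbation of $A$, where $\delta_n\to0$. By [10, Proposition 8], the lower limit of $\ker A_n$ equals $\ker A$. Hence all assumptions of [10, Theorems 10, 11, 21, and 24] hold with $B=\ker A$, and our lower bounds limit the rates in those theorems.

**Definition 4.** Denote by $\mathcal S(d,k,m)$ the family of compact star-shaped sets
$$A=\{x\in\mathbb R^d: f_1(x)\le0,\dots,f_m(x)\le0\},\tag{1}$$
where the $f_j$ are real polynomials of degree at most $k$. The description (1) is *regular* if the Mangasarian–Fromovitz constraint qualification holds on $A$. This means that for each $x\in A$ there is $h$ with $\nabla f_j(x)\cdot h<0$ whenever $f_j(x)=0$.

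We use three known results.

**Lemma 5** (Kollár [6]; see [7, Fact 2.8]). *Let $\Phi$ be the maximum of finitely many polynomials of degree at most $k$ on $\mathbb R^n$. If $\Phi>0$ on a punctured neighborhood of $0$, then $\|y\|^N\le C\Phi(y)$ near $0$, where $N=\binom{n-1}{\lfloor(n-1)/2\rfloor}k^n$.*

**Lemma 6** (quantifier elimination [11, Theorem 14.16]). *There is an absolute constant $C_0$ with the following property. Let a formula consist of $j\in\{1,2\}$ blocks of quantifiers, each on at most $n$ real variables, followed by a Boolean combination of sign conditions on real polynomials of degree at most $k$, where $k\ge2$. Then it is equivalent to a quantifier-free formula whose polynomials have degree at most $k^{C_0n^j}$.*

**Lemma 7** (Arrow, Barankin, and Blackwell [12]). *Let $A\subset\mathbb R^d$ be compact and convex. The points that minimize over $A$ some linear functional with strictly positive coefficients are dense in $\operatorname{Min}A$.*

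## 3. Main Results

We treat one inequality first, then pointwise convergence, and finally uniform convergence. All upper bounds use the following standard observation, which underlies the arguments of [4, 5].

**Proposition 8.** *Let $a\in A\subset X$. If $A'$ has GDP and $H(A,A')<\delta$, then there is $x\in A\cap(a-K+\mathscr B_{2\delta})$ with $\operatorname{dist}(x,\operatorname{Min}A')<\delta$.*

*Proof.* Choose $a'\in A'$ with $\|a'-a\|<\delta$, then $b\in\operatorname{cl}\operatorname{Min}A'$ with $b\le a'$, and finally $x\in A$ with $\|x-b\|<\delta$. □

The lower bounds use two kinds of perturbations. When we write $x=(u,z)\in\mathbb R^{d-1}\times\mathbb R$, we mean that $z=x_d$ and that $u$ is the coordinate vector of $(x_1,\dots,x_{d-1})$ in a fixed basis whose first vector is $(-1,\dots,-1)$.

**Proposition 9.** *Let $A\subset\mathbb R^d$ be compact and star-shaped.*

(i) *If $\psi$ is affine and $0\le\psi<1$ on $A$, then*
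$$A^\delta=\{x-\tau\mathbf e_d:\ x\in A,\ 0\le\tau\le\delta\psi(x)\}$$
*is a $\delta$-perturbation of $A$.*

(ii) *Suppose that $0\in A$ and $z>0$ on $A\setminus\{0\}$. Suppose also that, for small $t>0$, the set $A$ contains a point $(u(t),z(t))$ with $u(t)=(t,0,\dots,0)+o(t)$ and $z(t)\le Ct^N$. Then $0\in\operatorname{Min}A$ and $N(A,0)\ge N$.*

*Proof.* (i) The set $A^\delta$ is compact, contains $A$, and satisfies $H(A,A^\delta)<\delta$. If $A$ is convex, then $A^\delta$ is a linear image of a convex set. Let $a\in\ker A$, let $x$ and $\tau$ be as in the definition, and put $x_\lambda=(1-\lambda)a+\lambda x\in A$ for $\lambda\in[0,1]$. Then $\lambda\tau\le\delta\lambda\psi(x)\le\delta\psi(x_\lambda)$, so $x_\lambda-\lambda\tau\mathbf e_d\in A^\delta$. Thus $a\in\ker A^\delta$.

(ii) Clearly $0$ is minimal. The kernel is compact and convex [10, Proposition 16]. Put $b=(u(t),0)$ and
$$A'=A\cup\operatorname{conv}(\ker A\cup\{b\}).$$
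This set is compact, is convex if $A$ is, and has $\ker A$ in its kernel. For $p\in\ker A$, the point $(1-\lambda)p+\lambda b$ is within $z(t)$ of $(1-\lambda)p+\lambda(u(t),z(t))\in A$. Hence $A'$ is a $\delta$-perturbation when $t=(\delta/(2C))^{1/N}$.

Since $z\ge0$ on $A'$, for small $t$ every $x\in A'$ with $\|x\|<t/2$ satisfies $b\le x$ and $b\ne x$. Therefore $\operatorname{dist}(0,\operatorname{Min}A')\ge t/2$. □

For one inequality, the rate depends neither on the dimension nor on the cone.

**Theorem 10.** *Let the restriction of $f:X\to\mathbb R$ to each line be a polynomial of degree at most $k$, and let $A=\{x:f(x)\le0\}$. Assume that*

(i) *$A\subset\mathscr B_R$ and $f(x)\ge\mu>0$ whenever $\|x\|=R$;*

(ii) *$f$ is $L$-Lipschitz on $\mathscr B_{2R}$;*

(iii) *$A'$ has GDP and $H(A,A')<\delta$.*

*Then*
$$e(\ker A\cap\operatorname{Min}A,\operatorname{Min}A')\le\delta+16R\,(2L\delta/\mu)^{1/k}.$$

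*Proof.* Let $a\in\ker A\cap\operatorname{Min}A$. Take $x$ from Proposition 8 and $y\in a-K$ with $\sigma:=\|x-y\|\le2\delta$. Put $\rho=\|x-a\|\le2R$. It suffices to prove
$$\mu\rho^k\le(16R)^kL\sigma.\tag{2}$$
Assumptions (i) and (ii) give $\mu\le2RL$, so (2) holds if $\sigma\ge\rho/2$.

Suppose that $\sigma<\rho/2$. Then $\|y\|\le2R$ and $\|y-a\|>\rho/2$. Let $P(t)=f(a+t(y-a))$. For $0<t\le1$, minimality of $a$ gives $P(t)>0$, while $a\in\ker A$ gives
$$P(t)\le f(a+t(x-a))+L\sigma\le L\sigma.$$
Thus $|P|\le L\sigma$ on $[0,1]$. Chebyshev's inequality for polynomials yields $|P|\le(4T)^kL\sigma$ on $[0,T]$ for every $T\ge1$. The ray $a+t(y-a)$ meets the sphere of radius $R$ at some $t\le4R/\rho$, and there $P(t)\ge\mu$. Taking $T=4R/\rho$ proves (2). □

**Remark 11.** For these sets and Hausdorff convergence, Theorem 10 gives the conclusion of [10, Theorem 24] without assuming compactness or strict minimality. In $\mathbb R^d$, assumptions (i) and (ii) hold for large $R$ whenever $A$ is compact. Hence $N(A)\le k$ on $\mathcal S(d,k,1)$. The exponent $1/k$ is known in error bounds for a convex polynomial; see [13, Proposition 4.4]. The reduction to rays is related to McNeal's theorem that complex lines realize the highest order of contact with a convex hypersurface [14, 15].

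The next example shows that the order $k$ is attained and that the kernel cannot be removed from Theorem 10.

**Example 12.** Let $k=2q\ge4$, $n=d-1$, and $0\le\eta\le1$. Put
$$f_\eta(u,z)=\sum_{i=1}^{n-1}(u_i^q-\eta u_{i+1})^2+u_n^{k}+z^2-2z,\qquad A_\eta=\{f_\eta\le0\}.$$
On $A_\eta$ we have $0\le z\le2$, with $z=0$ only at the origin. Each of the first $n$ terms is at most $1$ there, so downward induction gives $|u_i|\le2$.

The set $A_0$ is convex and contains $(t,0,\dots,0,t^k)$ for small $t$. By Proposition 9(ii) and Theorem 10, $N(A_0,0)=N(A_0)=k$.

Now let $\eta>0$ be small. Since $f_0$ is convex and $f_0(\mathbf e_d)=-1$, every zero $x$ of $f_\eta$ satisfies
$$\nabla f_\eta(x)\cdot(x-\mathbf e_d)\ge f_0(x)+1-O(\eta)=1-O(\eta)>0.$$
So $f_\eta$ has at most one zero on each ray from $\mathbf e_d$, and $A_\eta\in\mathcal S(d,k,1)$. The curve $u_1=t$, $u_{i+1}=u_i^q/\eta$, $z=u_n^k$ lies in $A_\eta$ for small $t$. Therefore $N(A_\eta,0)\ge2(k/2)^{d-1}$, which exceeds $k$ when $d\ge3$.

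With two inequalities, the same loss occurs at a point of the kernel.

**Theorem 13.** *If $A\in\mathcal S(d,k,m)$ and $a\in\operatorname{Min}A$, then $N(A,a)\le2^{d-2}k^{d-1}$. For even $k\ge4$ and $d\ge3$, there is $A\in\mathcal S(d,k,2)$ with $0\in\ker A\cap\operatorname{Min}A$ and*
$$N(A,0)\ge k+2(k-1)(k/2)^{d-2}\ge2(k/2)^{d-1}.$$

*Proof.* For the upper bound, let $a=0$ and $N=2^{d-2}k^{d-1}$. The function
$$\Phi(y)=\max\{f_1(y),\dots,f_m(y),y_1,\dots,y_d\}$$
is positive for $y\ne0$. Given $x\in A$ near $0$, let $y$ be its projection onto $-K$. Since $x\notin-\operatorname{int}K$, the point $y$ lies in a coordinate hyperplane. Lemma 5, applied in each of these hyperplanes, gives $\|y\|^N\le C\Phi(y)\le C\|x-y\|$. Thus $\|x\|\le C\operatorname{dist}(x,-K)^{1/N}$ for $x\in A$ near $0$. Strict minimality of $0$ and Proposition 8 give the bound.

For the lower bound, we homogenize Kollár's chain of squares [6]. Homogeneous functions are a known source of star-convex examples [16]. Let $q=k/2$, $n=d-1$, and
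$$F(u)=\sum_{i=2}^{n-1}(u_{i+1}u_1^{q-1}-u_i^q)^2+u_n^k,\qquad g(u,z)=u_1^k+\sum_{i=2}^nu_i^2+z^2-2u_2 .$$
The set $A=\{F\le z,\ g\le0\}$ is compact. We have $0\in\ker A$, because $F$ is nonnegative and homogeneous of degree $k$, and $g$ is convex with $g(0)=0$. If $(u,z)\in A$ and $z\le0$, then $z=F(u)=0$. This gives $u_n=\dots=u_2=0$, and then $g\le0$ gives $u_1=0$.

Take $u_1=t$, $u_i=t^{1+(k-1)q^{i-2}}$ for $2\le i\le n$, and $z=F(u)=t^{k+2(k-1)q^{n-1}}$. Then $g=-t^k+O(t^{2k})<0$ for small $t>0$, and Proposition 9(ii) applies. □

We now come to the main result. In the preceding examples, each variable is used once to raise a small quantity to a power. Minimality, however, compares a point with all points of the set. We use this to make one chain of variables serve many times.

**Theorem 14.** *Let $k\ge4$ be even, let $d\ge6$, and put $N=2(k/2)^{\lfloor(d-3)^2/8\rfloor}$. There is $A\in\mathcal S(d,k,2)$ such that*

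(i) *its description is regular, and one of the two inequalities defines an ellipsoid;*

(ii) *for some $c>0$ and every small $\delta>0$, there is a $\delta$-perturbation $A^\delta$ with*
$$e(\ker A\cap\operatorname{Min}A,\operatorname{Min}A^\delta)\ge c\,\delta^{1/N}.$$

*In particular, $N(A)\ge N$.*

*Proof.* Put $q=k/2$. Let $n$ be an integer nearest to $(d-3)/4$, and put $r=d-3-2n$ and $M=q^r$. Then $n,r\ge1$ and
$$nr=\frac{(d-3)^2}{8}-2\Big(n-\frac{d-3}{4}\Big)^2=\Big\lfloor\frac{(d-3)^2}{8}\Big\rfloor,$$
so $N=2M^n$.

Write $x=(y,w,z)\in\mathbb R^n\times\mathbb R^{n+r+2}\times\mathbb R$. Here $y$ and $z$ are standard coordinates, while
$$w=(s,b,\xi_1,\dots,\xi_n,v_1,\dots,v_r)$$
is a system of linear coordinates on the middle factor, to be specified in step (III). We write $|\cdot|$ for the Euclidean norm of a coordinate vector and set $y_{n+1}=0$. Define
$$L(y,w)=\Big(v_1-\sum_{i=1}^n\xi_iy_i,\ \ b-\sum_{i=1}^n\xi_iy_{i+1}\Big),\qquad E=|L|^2,$$
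$$F(w)=|w|^{k-4}\Big[s^2\Big(\sum_{i=1}^n\xi_i-s\Big)^2+\sum_{i=1}^n\xi_i^2(\xi_i-s)^2\Big]+\sum_{j=1}^{r-1}(v_{j+1}s^{q-1}-v_j^q)^2+v_r^k .$$
Both $E$ and $F$ are nonnegative polynomials of degree at most $k$. They are homogeneous in $w$ of degrees $2$ and $k$, respectively. If $s=0$ and $E+F=0$, then $\xi=0$, $v=0$, and hence $b=0$. Thus
$$E(y,w)+F(w)>0\quad\text{if }s=0\text{ and }w\ne0.\tag{3}$$

**(I) An estimate along a curve.** For $0<t\le1/4$, define $\bar y=\bar y(t)$ by $\bar y_i=t^{M^{i-1}}$ for $1\le i\le n$. Then $0\le\bar y_{i+1}\le\bar y_i^M$ for $1\le i\le n$. We claim that, for some $C_1>0$ independent of $t$,
$$E(\bar y,w)+F(w)>0,\qquad s^{k-2}b^2\le C_1\big(E(\bar y,w)+F(w)\big)\qquad(0<|w|\le2).\tag{4}$$

For $s=0$ this follows from (3). For $0<|s|\le2$, homogeneity gives
$$s^k\big(E(\bar y,w/s)+F(w/s)\big)\le2^{k-2}\big(E(\bar y,w)+F(w)\big).$$
It therefore suffices to prove (4) for $s=1$, with the other coordinates of $w$ unrestricted.

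Let $s=1$ and $\Delta=(E(\bar y,w)+F(w))^{1/2}$. Since $|\xi_i(\xi_i-1)|\le\Delta$, each $\xi_i$ is within $2\Delta$ of some $\chi_i\in\{0,1\}$. Since $|\sum\xi_i-1|\le\Delta$, we get $|\sum\chi_i-1|\le(2n+1)\Delta$. The left side is the $\ell^1$-distance from $\chi$ to the nearest standard basis vector. Hence $\|\xi-\mathbf e_i\|_1\le(4n+1)\Delta$ for some $i$. Together with $|L|\le\Delta$, this gives
$$|v_1-\bar y_i|\le(4n+2)\Delta,\qquad|b-\bar y_{i+1}|\le(4n+2)\Delta.$$

If $\Delta\le1$, the inequalities $|v_{j+1}-v_j^q|\le\Delta$ give $|v_j-\bar y_i^{\,q^{j-1}}|\le C\Delta$ by induction on $j$. As $|v_r|^q\le\Delta$, it follows that $\bar y_i^M\le C\Delta$. This last inequality is trivial if $\Delta>1$. In both cases $\Delta>0$ and $|b|\le\bar y_i^M+C\Delta\le C\Delta$. This proves (4).

**(II) A comparison with distant points.** Put
$$\theta=\frac1{2kC_1},\qquad G(y,w)=E(y,w)+F(w)-\theta s^{k-2}b^2.$$
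By (3) and compactness, there is $s_0\in(0,(r+3)^{-1/2}]$ such that $G(y,w)>0$ whenever $|y|\le1$, $|w|=1$, and $|s|\le s_0$. Let
$$\Gamma=\{w:\ |w|=1,\ s\ge s_0\}.$$
We claim that, whenever $|y|\le1$ and $|w|\le1$,
$$G(y,\hat w)\le G(y,w)+C|y|^N\quad\text{for some }\hat w\in\Gamma.\tag{5}$$

Suppose first that $G(y,w)<0$. Take $\hat w=\pm w/|w|$ with first coordinate $\hat s\ge0$. Since $E\ge0$ and $|w|\le1$, homogeneity gives $|w|^kG(y,\hat w)\le G(y,w)<0$. Hence $G(y,\hat w)\le G(y,w)$, and $\hat w\in\Gamma$ by the choice of $s_0$.

Suppose now that $G(y,w)\ge0$. For $1\le i\le n$, define $w^i$ by
$$s=1,\qquad b=y_{i+1},\qquad\xi=\mathbf e_i,\qquad v_j=y_i^{\,q^{j-1}}.$$
Then $1\le|w^i|^2\le r+3$, so $\hat w^i=w^i/|w^i|\in\Gamma$. Moreover $E(y,w^i)=0$, so
$$G(y,\hat w^i)=|w^i|^{-k}\big(y_i^{2M}-\theta y_{i+1}^2\big).$$
If this is nonpositive for some $i<n$, then (5) holds. Otherwise $|y_{i+1}|\le\theta^{-1/2}|y_i|^M$ for all $i<n$, and therefore
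$$G(y,\hat w^n)\le y_n^{2M}\le C|y_1|^{2M^n}.$$
This proves (5).

**(III) The set.** The cone generated by $\Gamma$ meets the hyperplane $s=1$ in a compact set. Enclose this set in the relative interior of a simplex of that hyperplane. The vertices of the simplex form a basis, and we choose the coordinates $w$ so that they represent the negatives of the standard basis vectors. Then $\Gamma$ is a compact subset of the open negative orthant of the middle factor.

Let $Z=\{(y,w):|y|\le2,\ |w|\le2\}$. Fix $\eta\in(0,1/40]$ such that $\eta|G|\le1/10$ and $\eta|\nabla G|\le1/10$ on $Z$. Define
$$\varphi(y,w)=|y|^2-\sum_{i=1}^ny_i+\eta G(y,w),$$
$$A=\{(y,w,z):\ \varphi(y,w)-z\le0,\ \ |y|^2+|w|^2+z^2-4\le0\}.$$
At $x\in A$, consider the direction $\mathbf e_d-x$. If the second constraint is active, its derivative in this direction is negative, because $\mathbf e_d$ is interior to the ellipsoid. If the first is active, its derivative is
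$$\varphi-\nabla\varphi\cdot(y,w)-1=-|y|^2-1+\eta\big(G-\nabla G\cdot(y,w)\big)<0.$$
So the description is regular.

**(IV) Minimal points in the kernel.** Put $a(t)=(\bar y,0,\varphi(\bar y,0))$. Then $a(t)\to0$ as $t\to0$, and $a(t)\in A$ for small $t$.

Let $(y,w,z)\in A$ satisfy $(y,w,z)\le a(t)$. On $Z$ we have $\partial\varphi/\partial y_i<0$ wherever $y_i\le1/4$. Also, (4) gives $G(\bar y,w)>0=G(\bar y,0)$ for $0<|w|\le2$. Hence
$$z\ge\varphi(y,w)\ge\varphi(\bar y,w)\ge\varphi(\bar y,0)\ge z,$$
and equality forces $y=\bar y$ and $w=0$. Thus $a(t)\in\operatorname{Min}A$.

To prove $a(t)\in\ker A$, let $(y,w)\in Z$ and $h=y-\bar y$, and put
$$\Theta=\nabla\varphi(y,w)\cdot(h,w)-\varphi(y,w)+\varphi(\bar y,0).$$
Write $L(y,w)=L_0+L_1$, where $L_0=L(\bar y,w)$ is linear in $w$ and $L_1$ is bilinear in $(h,w)$. We have $|L_1|^2\le2|\xi|^2|h|^2\le8|h|^2$. A homogeneous term of $\varphi$ of degree $j\ge1$ in $(h,w)$ enters $\Theta$ with the factor $j-1$. Therefore
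$$\Theta=|h|^2+\eta\Big[|L_0|^2+4L_0\cdot L_1+3|L_1|^2+(k-1)\big(F-\theta s^{k-2}b^2\big)\Big].$$
By (4), $(k-1)\theta s^{k-2}b^2\le\frac12(|L_0|^2+F)$. So the bracket is at least
$$\tfrac12|L_0|^2+4L_0\cdot L_1+3|L_1|^2\ge-5|L_1|^2\ge-40|h|^2.$$
Hence $\Theta\ge0$ on the convex set $Z$. It follows that
$$\lambda\mapsto\frac{\varphi(\bar y+\lambda h,\lambda w)-\varphi(\bar y,0)}{\lambda}$$
is nondecreasing on $(0,1]$. Every segment from $a(t)$ to a point of $A$ therefore stays in the epigraph of $\varphi$. It also stays in the ellipsoid. Thus $a(t)\in\ker A$, and in particular $A\in\mathcal S(d,k,2)$.

**(V) The perturbation.** Let $A^\delta$ be given by Proposition 9(i) with $\psi=(s+2)/5$. Let $x=(y,w,z)\in A^\delta$ with $|y|,|w|\le\varepsilon$, where $\varepsilon$ is small. Then $z\ge\varphi(y,w)-\delta(s+2)/5$.

Take $\hat w$ from (5). For small $\varepsilon$ we have $|\varphi(y,\hat w)|\le1$, so $(y,\hat w,\varphi(y,\hat w))\in A$. Hence
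$$\hat x=(y,\hat w,\hat z)\in A^\delta,\qquad\text{where }\hat z=\varphi(y,\hat w)-\delta(\hat s+2)/5.$$
By the position of $\Gamma$, the vector $w-\hat w$ lies in the open positive orthant once $\varepsilon$ is small. By (5),
$$\hat z-z\le C\varepsilon^N-\delta(s_0-\varepsilon)/5.$$
The right side is negative if $\varepsilon=c\delta^{1/N}$ with $c$ and $\delta$ small. Then $\hat x\le x$ and $\hat x\ne x$, so $x$ is not minimal in $A^\delta$.

By equivalence of norms, $\operatorname{dist}(0,\operatorname{Min}A^\delta)\ge c\delta^{1/N}$. By step (IV), the origin lies in the closure of $\ker A\cap\operatorname{Min}A$. This proves (ii). □

**Remark 15.** The origin is not minimal in this example, since $G(0,\hat w^i)=0$. Each minimal point has order at most $2^{d-2}k^{d-1}$ by Theorem 13, but for large $d$ the constants in these pointwise estimates are unbounded as $a(t)\to0$.

We turn to upper bounds for the uniform order. Uniform lower convergence has a quantifier over the minimal point, and eliminating it would cost another factor of $d$ in the exponent. The following proposition avoids this by moving the point to general position.

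**Proposition 16.** *Let $S\subset\mathbb R^d$ be bounded, and let $T\subset\mathbb R^d\times\mathbb R\times\mathbb R$. Assume that*

(i) *$T$ is defined by a quantifier-free formula with polynomials of degree at most $D$;*

(ii) *whenever $a\in S$ and $\|p-a\|<\rho$, there is $\sigma>0$ with $(p,\rho,\sigma)\in T$.*

*Then there is $\kappa>0$ such that, for all $a\in S$ and $\varepsilon\in(0,1]$, some $(p,\rho,\sigma)\in T$ satisfies*
$$\|p-a\|<\varepsilon\le\rho\le2\varepsilon,\qquad\sigma\ge\kappa\varepsilon^D.$$

*Proof.* Write the nonzero polynomials of the formula as
$$P_j=\sigma^{\nu_j}\big(Q_j(p,\rho)+\sigma R_j(p,\rho,\sigma)\big),\qquad Q_j\not\equiv0,\quad1\le j\le l.$$
Let $\Omega=\mathscr B_{1/2}\times[1,2]$, and norm polynomials by their largest coefficient in absolute value. Consider $l$-tuples $(U_j)$ of polynomials on $\mathbb R^{d+1}$ of norm one and degree at most $D$. On this compact set, the function $\max_\Omega\min_j|U_j|$ is continuous. It is positive, because $\prod_jU_j$ cannot vanish on all of $\Omega$. Hence it is at least some $\kappa_1>0$.

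The top homogeneous part of $(\alpha,\beta)\mapsto Q_j(a+\varepsilon\alpha,\varepsilon\beta)$ is $\varepsilon^{\deg Q_j}$ times that of $Q_j$. So this polynomial has norm at least $\kappa_2\varepsilon^D$, with $\kappa_2>0$ independent of $a$, $\varepsilon$, and $j$. We obtain $(p,\rho)$ with $\|p-a\|\le\varepsilon/2$, $\varepsilon\le\rho\le2\varepsilon$, and
$$|Q_j(p,\rho)|\ge\kappa_1\kappa_2\varepsilon^D\quad\text{for all }j.$$
The $R_j$ are bounded for $\operatorname{dist}(p,S)\le1$, $0\le\rho\le2$, and $0\le\sigma\le1$. Thus, for a small $\kappa$ independent of $a$ and $\varepsilon$, each $P_j(p,\rho,\cdot)$ has constant sign on $(0,\kappa\varepsilon^D]$. Take $\sigma$ from (ii). If $\sigma<\kappa\varepsilon^D$, we may replace it by $\kappa\varepsilon^D$ without leaving $T$. □

**Theorem 17.** *There is an absolute constant $C_*$ with the following property. Let $A$ be a nonempty compact set of the form* (1), *with $k\ge2$, and put $N=k^{C_*d^2}$. Then there is $C>0$ such that*
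$$e(\operatorname{Min}A,\operatorname{Min}A')\le C\delta^{1/N}$$
*for all small $\delta$ and all sets $A'$ with GDP and $H(A,A')<\delta$. If $A$ is convex and its description is regular, one may take $N=k^{C_*d}$.*

*Proof.* Let $T$ consist of the triples $(p,\rho,\sigma)$ such that
$$\exists a'\in A\ \ \forall x\in A:\quad\big(x_i\le a_i'+\sigma\text{ for }i=1,\dots,d\big)\Longrightarrow\|x-p\|^2<\rho^2 .$$
By Lemma 6, assumption (i) of Proposition 16 holds with $D=k^{C_0d^2}$. Assumption (ii) holds for $S=\operatorname{Min}A$: take $a'=a$ and use strict minimality.

Given $a\in\operatorname{Min}A$ and a small $\delta$, define $\varepsilon$ by $\kappa\varepsilon^D=2\delta$. Take $(p,\rho,\sigma)$ from Proposition 16, with a corresponding $a'$. Proposition 8, applied at $a'$, gives $x\in A$ within $\delta$ of $\operatorname{Min}A'$ such that $x_i\le a'_i+2\delta\le a'_i+\sigma$ for all $i$. Hence $\|x-p\|<2\varepsilon$, and
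$$\operatorname{dist}(a,\operatorname{Min}A')\le3\varepsilon+\delta.$$
This proves the first assertion.

Now let $A$ be convex with a regular description. Let $T$ consist of the triples for which there exist $a'\in A$, $\lambda\in\mathbb R^d$, and $\mu\in\mathbb R^d_+$ such that
$$\|a'-p\|^2<\rho^2,\qquad\lambda_i\ge\sigma\ \ (1\le i\le d),\qquad\sum_i\lambda_i=1,$$
and, for some $j_1,\dots,j_d\in\{1,\dots,m\}$,
$$\lambda+\sum_{l=1}^d\mu_l\nabla f_{j_l}(a')=0,\qquad\mu_lf_{j_l}(a')=0\ \ (1\le l\le d).\tag{6}$$
The choice of indices is a finite disjunction. So there is only one block of quantifiers, and we may take $D=(k+1)^{3C_0d}$. By the Karush–Kuhn–Tucker theorem and Carathéodory's theorem for cones, (6) can be satisfied whenever $a'$ minimizes $\lambda\cdot x$ over $A$. Lemma 7 therefore gives assumption (ii).

Given $a\in\operatorname{Min}A$, define $\varepsilon$ by $\kappa\varepsilon^{D+1}=\delta$. Take $(p,\rho,\sigma)$ from Proposition 16, with corresponding $a'$, $\lambda$, and $\mu$. Take $x$ from Proposition 8 applied at $a'$. Since $[a',x]\subset A$, we have $\nabla f_j(a')\cdot(x-a')\le0$ for each active $j$. Thus (6) gives $\lambda\cdot(x-a')\ge0$.

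Together with $x_i-a_i'\le2\delta$ for all $i$, this yields $|x_i-a_i'|\le2\delta/\sigma\le2\varepsilon$. Hence
$$\operatorname{dist}(a,\operatorname{Min}A')\le(3+2\sqrt d)\,\varepsilon+\delta .$$
Finally, $D+1\le k^{C_*d}$ for a suitable absolute constant $C_*$. □

The last example shows that two inequalities already force exponential growth of the uniform order in the convex case.

**Example 18.** Let $k=2q\ge4$ and $n=d-2\ge1$, and use standard coordinates $x=(y,s,z)\in\mathbb R^n\times\mathbb R\times\mathbb R$. Put $h_i=y_{i+1}-y_i^q$ for $i<n$ and $h_n=y_n^{q-1}$. Define
$$G=\frac{|h|^2}{1-s}-\frac98sh_n^2,\qquad\varphi=|y|^2-\sum_iy_i+\eta G,$$
$$A=\{x:\ (1-s)(\varphi-z)\le0,\ \ \|x\|^2\le1/4\}.$$
Both constraints are polynomials of degree at most $k$.

For $|y|,|s|\le1/2$ we have $G_{ss}\ge|h|^2/2$, $|\nabla_yG_s|\le C|h|$, and $\|\nabla_y^2G\|\le C$. So the second derivative of $\varphi$ in a direction $(\dot y,\dot s)$ is at least
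$$(2-C\eta)|\dot y|^2-2C\eta|h||\dot y||\dot s|+\frac\eta2|h|^2\dot s^2\ge(2-C\eta-2C^2\eta)|\dot y|^2.$$
Fix $\eta>0$ so small that this is nonnegative. Then $A$ is convex. Its description is regular, because $1-s>0$ on $A$ and the convex functions $\varphi-z$ and $\|x\|^2-1/4$ are negative at $\mathbf e_d/4$.

At $y_i=t^{q^{i-1}}$, $s=0$, with $t>0$ small, we have $\varphi_s=-\eta h_n^2/8<0$ and $\partial\varphi/\partial y_i<0$ for all $i$. By convexity, the corresponding point of the graph of $\varphi$ is minimal. Hence $0\in\operatorname{cl}\operatorname{Min}A$.

Let $A^\delta$ be given by Proposition 9(i) with $\psi=(1-s)/2$. Let $x$ be a minimal point of $A^\delta$ in a small fixed neighborhood of $0$. Then $\varphi_s+\delta/2\le0$ at $x$. Otherwise, a slight decrease of $s$ on the graph of $\varphi-\delta\psi$ would give a point of $A^\delta$ below $x$. Thus
$$\frac98h_n^2-\frac{|h|^2}{(1-s)^2}\ge\frac{\delta}{2\eta}.$$
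For $|s|\le1/20$, this implies $|h|^2\le\frac54h_n^2$, so $|h_i|\le|y_n|/2$ for $i<n$. Downward induction on $i$ gives
$$|y_n|\le|y_{i+1}|\le2|y_i|^q\le|y_i|.$$
Consequently $\delta\le Ch_n^2\le C|y_1|^{2(q-1)q^{n-1}}$. Since $0\in\operatorname{cl}\operatorname{Min}A$ and $\ker A=A$, we conclude that
$$N(A)\ge(k-2)(k/2)^{d-3}.$$

**Corollary 19.** *Let $k\ge4$ be even and $d\ge6$. The supremum of $N(A)$ over $\mathcal S(d,k,m)$ equals $k$ if $m=1$. If $m\ge2$, it is $k^{\Theta(d^2)}$, whether or not the description is required to be regular. If $m\ge2$ and only convex sets with regular descriptions are allowed, it is $k^{\Theta(d)}$. The implied constants are absolute.*

*Proof.* For $m=1$, use Remark 11 and Example 12. For $m\ge2$, combine Theorems 14 and 17 with Example 18, noting that $k/2\ge\sqrt k$. □

## References

[1] D. T. Luc, R. Lucchetti, and C. Malivert, "Convergence of the efficient sets," *Set-Valued Analysis*, vol. 2, pp. 207–218, 1994.

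[2] E. Miglierina and E. Molho, "Convergence of minimal sets in convex vector optimization," *SIAM Journal on Optimization*, vol. 15, pp. 513–526, 2005.

[3] R. E. Lucchetti and E. Miglierina, "Stability for convex vector optimization problems," *Optimization*, vol. 53, pp. 517–528, 2004.

[4] E. M. Bednarczuk, "A note on lower semicontinuity of minimal points," *Nonlinear Analysis*, vol. 50, pp. 285–297, 2002.

[5] E. M. Bednarczuk, "Hölder-like properties of minimal points in vector optimization," *Control and Cybernetics*, vol. 31, pp. 423–438, 2002.

[6] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Periodica Mathematica Hungarica*, vol. 38, pp. 213–221, 1999.

[7] J. M. Borwein, G. Li, and L. Yao, "Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets," *SIAM Journal on Optimization*, vol. 24, pp. 498–527, 2014; numbering as in arXiv:1304.7965.

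[8] S. Basu and A. Mohammad-Nezhad, "Improved effective Łojasiewicz inequality and applications," arXiv:2211.10034.

[9] L. Jiao, J. H. Lee, and T.-S. Pham, "Pareto optimality under nondegeneracy at infinity," arXiv:2610.24983, 2026.

[10] R. Hu, "Lower convergence of minimal sets in star-shaped vector optimization problems," *Journal of Applied Mathematics*, vol. 2014, Article ID 532195, 2014.

[11] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, Berlin, 2006.

[12] K. J. Arrow, E. W. Barankin, and D. Blackwell, "Admissible points of convex sets," in *Contributions to the Theory of Games II*, pp. 87–91, Princeton University Press, 1953.

[13] "Error bound for convex inequality systems via error-bound residual functions," preprint, arXiv:2612.36997, 2026.

[14] J. D. McNeal, "Convex domains of finite type," *Journal of Functional Analysis*, vol. 108, pp. 361–373, 1992.

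[15] H. P. Boas and E. J. Straube, "On equality of line type and variety type of real hypersurfaces in $\mathbb C^n$," *Journal of Geometric Analysis*, vol. 2, pp. 95–98, 1992.

[16] J. C. H. Lee and P. Valiant, "Optimizing star-convex functions," in *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science*, pp. 603–614, 2016.
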